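# Goodness-of-Fit of the Monotone Single Index Model Under Repeated Measurements in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone single index model is often fitted to data in which several responses are recorded at each design point. We determine when the model can be checked if the dimension $d$ is comparable to, or larger than, the number $m$ of design points. Neither sparsity nor smoothness is assumed. For standard Gaussian predictors and $r$ binary responses per point, we find the exact limit of the smallest detectable $L_1$ distance from the model. It is constant on each range $d^{k/(k+1)}\ll m\ll d^{(k+1)/(k+2)}$, where it is the value of a bivariate moment problem. This value is of order $1/(r+\sqrt k)$ for $k\ge1$ and $r\ge2$. Detecting a departure of size $\varepsilon$ therefore takes of the order of $\sqrt d$ design points if $r\ge C/\varepsilon$, takes $d^{1-\Theta(\varepsilon^2)}$ points if $2\le r\le c/\varepsilon$, and is impossible if $r=1$. When $m\asymp d$ and $r\ge2$ is fixed, the minimax separation rate is $(\log d)^{-1/2}$. Testing with polynomially fewer than $d$ points remains possible for unknown, non-Gaussian designs. We also disprove a conjecture of Balabdaoui, Durot and Jankowski on the calibration of their goodness-of-fit test.

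*AMS (2000) subject classification.* Primary 62G10; Secondary 62G08, 62C20.

*Keywords and phrases.* Goodness-of-fit, Minimax testing, Moment problem, Phase transition, Repeated measurements, Single index model.

## 1 Introduction

The monotone single index model states that the mean response is an unknown increasing function of one linear combination of the predictors. It keeps the interpretable index of the generalized linear model and does not require a link function to be chosen. The assumption that a single score ranks all units correctly is nevertheless strong, especially with many predictors, and one would like to test it.

Estimation under continuous design is studied in Balabdaoui et al. (2019). Balabdaoui et al. (2021) consider repeated measurements at a fixed set of design points, and use the replicates to build goodness-of-fit tests from the maximum likelihood estimator (MLE). Smooth single index models in fixed dimension can be checked by the methods of Fan and Li (1996) or Stute and Zhu (2005), and sparse generalized linear models by those of Janková et al. (2020). All of these procedures fit the model and examine residuals. Without sparsity, this route is closed when the number $m$ of design points is much smaller than the dimension $d$: the MLE interpolates the group means, and the index cannot be estimated.

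Some related questions can be answered in this regime. Whether a noiseless binary function of a Gaussian vector is the indicator of a half-space can be tested from $\sqrt d$ observations, up to logarithmic factors (Balcan et al., 2012, building on Matulef et al., 2010). Kong and Valiant (2018) estimate the error of the best linear predictor from $o(d)$ observations, and meet sample sizes $d^{1-1/k}$ when the covariance is unknown. For $m\asymp d$, Sawaya et al. (2024) estimate the link by deconvolution, assuming that the single index model holds. Without predictors, Tian et al. (2017) show that $r$ binary replicates determine the distribution of the success probability to accuracy $1/r$. We are not aware of results on whether the monotone single index model itself can be tested in high dimensions, or on how replication affects the answer.

Our main contribution is the exact detection boundary for Gaussian predictors. The number of design points determines how many moments of the index are visible, with one more appearing at each of $m=d^{1/2},d^{2/3},d^{3/4},\dots$. The number of replicates determines how many powers of the mean response are visible. A simple test recovers the corresponding mixed moments, and no test can improve on the resulting boundary. We then find, up to absolute constants, how far from the model a regression function with the right moments can be. This shows that replication acts abruptly. As $r$ increases by a constant factor through $1/\varepsilon$, the number of points needed to detect a departure $\varepsilon$ falls from nearly $d$ to $\sqrt d$.

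Section 2 describes the testing problem and shows that the calibration conjectured in Balabdaoui et al. (2021) is not valid. Section 3 gives the detection boundary, the test, the minimax rate, and an extension to unknown designs. Section 4 concludes. All proofs are in the Supplementary Material that follows it.

## 2 The Model and the Testing Problem

**2.1. The Model and the Minimax Risk** Let $X_1,\dots,X_m$ be independent copies of $X\sim N(0,I_d)$. Any known nonsingular Gaussian design reduces to this one by an affine map. Given the design, we observe independent Bernoulli variables $Y_{ij}$ with
$$E(Y_{ij}\mid X_i)=\mu(X_i),\qquad i=1,\dots,m,\quad j=1,\dots,r,$$
where $\mu:\mathbb R^d\to[0,1]$ is measurable. Our upper bounds hold, with the same proofs, for any conditionally i.i.d. replicates with values in $[0,1]$.

Let $\mathcal M$ be the class of increasing (that is, non-decreasing) functions from $\mathbb R$ to $[0,1]$, and let $\mathcal S^{d-1}$ be the unit sphere. The model and the distance from it are
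$$\mathcal C_d=\{x\mapsto f(\alpha^Tx): f\in\mathcal M,\ \alpha\in\mathcal S^{d-1}\},\qquad \Delta(\mu)=\inf_{\nu\in\mathcal C_d}E|\mu(X)-\nu(X)|.$$
Note that $\Delta(\mu)\le1/2$. The minimax risk is
$$R(\varepsilon)=\inf_{\text{tests}}\Big\{\sup_{\mu\in\mathcal C_d}P_\mu(\text{reject})+\sup_{\Delta(\mu)\ge\varepsilon}P_\mu(\text{accept})\Big\},$$
where an empty supremum is zero. The risk is non-increasing in $m$ and $r$. In Section 3, limits are taken as $d\to\infty$ with $m=m_d$, and $a\ll b$ means $a/b\to0$.

**2.2. The Test Based on the MLE** We first examine the existing procedure in its own setting. Take distinct fixed points $x_1,\dots,x_m$, with $r$ Gaussian responses of known unit variance at each, and let $r\to\infty$. Let $\mathcal K\subset\mathbb R^m$ be the cone of vectors $(f(\alpha^Tx_i))_{i\le m}$ with $f:\mathbb R\to\mathbb R$ increasing.

The statistic of Balabdaoui et al. (2021, Section 3.3) is $D_n^2=r\,\mathrm{dist}^2(\bar Y,\mathcal K)$, where $\bar Y$ is the vector of group means and $n=mr$. Its limit $D^2$ depends on the true mean $\mu_0\in\mathcal K$. When $\mu_0$ is constant, the limit is $\widehat D^2=\mathrm{dist}^2(Z,\mathcal K)$ with $Z\sim N(0,I_m)$. These authors conjecture that $D^2\le_{st}\widehat D^2$ for all $\mu_0\in\mathcal K$. Their first test accordingly rejects when $D_n^2$ exceeds the $(1-A)$-quantile of $\widehat D^2$.

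PROPOSITION 1. *(i) The conjecture fails for every design with $\mathcal K\ne\mathbb R^m$.*

*(ii) For all $A,\eta\in(0,1)$ there are a design and a mean $\mu_0\in\mathcal K$ at which the test of nominal level $A$ rejects with limiting probability greater than $1-\eta$.*

Their second, chi-squared, calibration is not affected. However, if $m\le d+1$ and the points are in general position, then $\mathcal K=\mathbb R^m$ and $D_n^2=0$. A different statistic is therefore needed in high dimensions.

## 3 Asymptotics of the Minimax Risk

**3.1. The Detection Boundary** By a *pair* we mean random variables $(G,W)$ with $G\sim N(0,1)$ and $0\le W\le1$. They stand for an index and a mean response. Put
$$\delta(G,W)=\inf_{f\in\mathcal M}\min\{E|W-f(G)|,\ E|W-f(-G)|\}.$$
For $k\ge0$ and $r\ge1$, we say that the pair is *$(k,r)$-matched* by $f\in\mathcal M$ if
$$E\,G^aW^b=E\,G^af(G)^b,\qquad 0\le a\le k,\quad 0\le b\le r. \tag{3.1}$$
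Define
$$\rho_{k,r}=\sup\{\delta(G,W):(G,W)\text{ is $(k,r)$-matched by some }f\in\mathcal M\}.$$
This number does not depend on $d$, and it is non-increasing in $k$ and $r$.

If $W$ is a fair coin independent of $G$, then $\delta(G,W)=1/2$. This pair is $(0,r)$-matched by $1_{(0,\infty)}$ and $(k,1)$-matched by the constant $1/2$. Hence $\rho_{0,r}=\rho_{k,1}=1/2$.

THEOREM 1. *Fix $k\ge0$, $r\ge1$ and $\varepsilon>0$.*

*(i) If $m\gg d^{k/(k+1)}$ and $\varepsilon>\rho_{k,r}$, then $R(\varepsilon)\to0$.*

*(ii) If $m\ll d^{(k+1)/(k+2)}$ and $\varepsilon<\rho_{k,r}$, then $R(\varepsilon)\to1$.*

Thus the risk has a sharp threshold at $\rho_{k,r}$ throughout the range $d^{k/(k+1)}\ll m\ll d^{(k+1)/(k+2)}$. Within this range, additional design points do not improve the limiting resolution at all.

**3.2. The Value of Replication** The next result gives the order of the boundary jointly in $k$ and $r$.

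THEOREM 2. *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $r\ge2$,*
$$\frac{c}{r+\sqrt k}\le\rho_{k,r}\le\frac{C}{r+\sqrt k}.$$

For each $r\ge2$, the sequence $\rho_{k,r}$ is positive and tends to zero. Hence the boundary jumps at infinitely many of the sample sizes $d^{k/(k+1)}$. Combining the two theorems gives the number of design points needed for a prescribed accuracy.

COROLLARY 1. *Let $r\ge2$, and let $\varepsilon\in(0,1/2)$ differ from all $\rho_{k,r}$, $k\geq 1$. Put $k^*=\min\{k:\rho_{k,r}<\varepsilon\}$ and $m^*=d^{k^*/(k^*+1)}$. Then $R(\varepsilon)\to0$ if $m\gg m^*$, and $R(\varepsilon)\to1$ if $m\ll m^*$. With absolute constants,*
$$m^*=\sqrt d\quad\text{if }r\ge C/\varepsilon,\qquad\qquad m^*=d^{\,1-\Theta(\varepsilon^2)}\quad\text{if }2\le r\le c/\varepsilon .$$

At these sample sizes the index cannot be estimated, even if the link is known. Indeed, the worst-case value of $E(\hat\alpha^T\alpha)^2$ tends to zero for every unit-norm estimator $\hat\alpha$; see the remark after Lemma 6. One can thus confirm that a monotone index exists without being able to locate it.

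We can also characterize the sampling plans that permit consistent testing. Let
$$L=\frac{\log d}{\log(2+d/m)}. \tag{3.2}$$

COROLLARY 2. *Let both $m$ and $r$ depend on $d$. Then $R(\varepsilon)\to0$ for every $\varepsilon>0$ if and only if $r\ge2$ eventually, $m\gg\sqrt d$, and $r+L\to\infty$.*

**3.3. The Test and Its Rate** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $N(0,1)$. Put $H_a(u,x)=\|u\|^ah_a(u^Tx/\|u\|)$, which is a polynomial in $(u,x)$. With $m'=\lfloor m/2\rfloor$, define
$$\hat v=\frac1{m'}\sum_{i=1}^{m'}X_iY_{i1},\qquad \hat\theta_{ab}=\frac1{m'}\sum_{i=m'+1}^{2m'}H_a(\hat v,X_i)\,Y_{i1}\cdots Y_{ib}.$$
For a pair, set $\theta_{ab}(G,W)=(E\,GW)^a\,E\{h_a(G)W^b\}$, with $0^0=1$. The test rejects when
$$\inf_{f\in\mathcal M}\ \max_{0\le a\le k,\,1\le b\le r}\big|\hat\theta_{ab}-\theta_{ab}(G,f(G))\big|>\tau. \tag{3.3}$$
It involves no search over $\alpha$. For $k\ge1$ and $r\ge2$, Theorem 1(i) holds with
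$$\tau^2=(\sqrt d/m)^{1/2}+(1+d/m)^{k/2}m^{-1/2}, \tag{3.4}$$
which does not depend on $\varepsilon$.

The thresholds in Theorem 1 can be read off this construction. The direction of $\hat v$ has correlation of order $(m/d)^{1/2}$ with the index, so the $a$-th Hermite coefficient along it is attenuated by $(m/d)^{a/2}$. This exceeds the sampling error $m^{-1/2}$ when $m\gg d^{a/(a+1)}$.

Letting $k$ grow gives the minimax rate up to and including the proportional regime.

THEOREM 3. *Fix $r\ge2$ and $M>0$, and suppose that $\sqrt d\le m\le Md$. There are constants $c,C>0$, depending only on $r$ and $M$, such that*
$$R(cL^{-1/2})\to1\qquad\text{and}\qquad R(CL^{-1/2})\to0.$$
*In particular, the minimax separation rate is $(\log d)^{-1/2}$ when $m\asymp d$.*

**3.4. Unknown Design** The possibility of testing with $m\ll d$ does not rely on Gaussianity or on a known covariance. Let $\mathcal Q_K$ be the class of laws of $X$ such that, for every $\alpha\in\mathcal S^{d-1}$, the variable $\alpha^TX$ has a density bounded by $K$ and satisfies $E\exp\{(\alpha^TX)^2/K^2\}\le2$. The distance $\Delta(\mu)$ is now computed under the unknown law.

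THEOREM 4. *Let $r\ge2$. For all $\varepsilon,K>0$ there is $\gamma=\gamma(\varepsilon,K)<1$ with the following property. If $m\ge d^\gamma$, there is a test of $\mu\in\mathcal C_d$ against $\Delta(\mu)\ge\varepsilon$ whose two error probabilities tend to zero, uniformly in $\mu$ and over $\mathcal Q_K$.*

For $K\ge2$ the class contains $N(0,I_d)$. Corollary 1 therefore shows that, for fixed $r$, the exponent $\gamma$ must approach one as $\varepsilon\to0$.

## 4 Conclusions

The monotone single index model can be checked with far fewer design points than are needed to fit it. For binary responses and unrestricted alternatives, this requires repeated measurements. Duplicates give a small polynomial saving, and about $1/\varepsilon$ replicates reduce the requirement to $\sqrt d$ points.

The exact boundary is proved only for a known Gaussian design, and we have not determined the best exponent in Theorem 4. The limiting risk at the critical sizes $m\asymp d^{k/(k+1)}$ also remains open. Our critical values are asymptotic, and a finite sample calibration of (3.3) would be needed for practical use.

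## Supplementary Material

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function. The constants $c,C>0$ may change from line to line. In Section B they are absolute.

### A Proof of Proposition 1

Call each of the $m!$ cones $\{z:z_{\pi(1)}\le\dots\le z_{\pi(m)}\}$ a chamber. Ties among the $\alpha^Tx_i$ can be broken by perturbing $\alpha$. Hence $\mathcal K$ is the union of the chambers whose interior contains some vector $(\alpha^Tx_i)_i$.

(i) There are two adjacent chambers of which exactly one lies in $\mathcal K$. Take $\mu_0$ in the relative interior of their common facet. Near $\mu_0$ the set $\mathcal K$ is a half-space, so $P(D>t)=1-\Phi(t)$ for $t>0$.

On the other hand, $\mathcal K=-\mathcal K$ has non-empty interior, so every unit vector has positive inner product with some element of $\mathcal K$. By compactness, $\mathrm{dist}(z,\mathcal K)\le c\|z\|$ for all $z$ and some $c<1$. Therefore
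$$P(\widehat D>t)\le P(\|Z\|>t/c)=o(1-\Phi(t))\qquad\text{as }t\to\infty.$$

(ii) Choose $g$ with $2^{-g}<\eta$, and let $m=2pg$ with $p\ge2$. Put
$$V=\Big\{z\in\mathbb R^{g\times2p}:\sum_{i}(-1)^iz_{ji}=0\text{ for }j=1,\dots,g\Big\}.$$
Take as design points the projections of the coordinate vectors on $V\cong\mathbb R^d$. They are distinct, and the index vectors $(\alpha^Tx_i)_i$ are exactly the unit vectors of $V$.

For a single row the model is not the whole space, since the even entries of an index vector cannot all exceed the odd ones. Let each row of $\mu_0$ be a boundary point of the one-row model as in (i), shifted so that different rows have disjoint ranges. The space $V$ is a product over rows and contains all vectors that are constant on rows. Hence $\mathcal K$ coincides near $\mu_0$ with a product of $g$ half-spaces, and $P(D_n^2>0)\to1-2^{-g}$.

It remains to show that $P(Z\in\mathcal K)\to1$ as $p\to\infty$, because the critical value is then zero for large $p$. The process $S(t)=(\sum_i(-1)^i1\{Z_{ji}>t\})_{j\le g}$, divided by $\sqrt{2p}$, converges to $g$ independent Brownian bridges evaluated at $\Phi(t)$. By Blumenthal's zero-one law, the limit visits every open orthant. So does $S$, with probability tending to one, and its values then generate $\mathbb R^g$ as a convex cone.

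On this event there are $t_l\in\mathbb R$ and $c_l\ge0$ such that the strictly increasing map $z\mapsto z+\sum_lc_l1\{z>t_l\}$, applied entrywise, sends $Z$ into $V$. Thus $Z\in\mathcal K$. ∎

### B Proof of Theorem 2

Lemmas 1 and 2 give $\rho_{k,r}\le C\min(r^{-1},k^{-1/2})$. Lemma 3 gives the lower bound.

LEMMA 1. *If $(G,W)$ is $(1,r)$-matched by $f$, then $E|W-f(G)|\le C/r$.*

PROOF. We apply the extremal property of half-spaces used by Matulef et al. (2010) to polynomial approximations of the level sets.

Let $\omega$ have the Jackson density on $[-\pi,\pi]$, proportional to $\{\sin(l\omega/2)/\sin(\omega/2)\}^4$ with $l=\lfloor r/2\rfloor+1$. This density is an even trigonometric polynomial of degree at most $r$, and $P(|\omega|\ge x)\le C(1+rx)^{-3}$. For $t\in[0,1]$ and $u=(1+\cos\vartheta)/2$, put
$$p_t(u)=P\big[\{1+\cos(\vartheta+\omega)\}/2>t\big].$$
Then $p_t$ is a polynomial of degree at most $r$ that maps $[0,1]$ into itself, and
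$$|p_t(u)-1\{u>t\}|\le C(1+r|u-t|)^{-3}. \tag{B.1}$$

Fix $t$. Choose $x\in[-\infty,\infty]$ such that $\chi=1\{f(G)>t\}$ equals $1\{G>x\}$ almost surely. Let $A_t=|\chi-p_t(W)|$ and $B_t=|\chi-p_t(f(G))|$. If $x$ is infinite, then $EA_t=EB_t$ by (3.1). Otherwise, both differences have the sign of $G-x$, so (3.1) gives
$$E\,\mathrm{sgn}(G-x)A_t=E\,\mathrm{sgn}(G-x)B_t,\qquad E|G-x|A_t=E|G-x|B_t.$$
Suppose that $x\ge0$, the other case being symmetric. The first identity gives $EA_t\le2EA_t1\{G>x\}+EB_t$. A measure on $(x,\infty)$ with mass $a$ and density at most $\varphi(x)$ has first moment about $x$ at least $a^2/\{2\varphi(x)\}$. The second identity therefore yields
$$EA_t\le EB_t+2\{2\varphi(x)E|G-x|B_t\}^{1/2}. \tag{B.2}$$

Let $J$ be a non-degenerate interval with endpoint $x$. The function $S(y)=P(G\in J,|G-x|>y)$ is log-concave on $[0,\infty)$, with $S'(0)=-\varphi(x)$. Hence $S(y)\le S(0)\exp\{-y\varphi(x)/S(0)\}$, and integration gives
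$$\varphi(x)\,E|G-x|1_J(G)\le P(G\in J)^2. \tag{B.3}$$
Since $f$ is increasing, $J_j=\{g:|f(g)-t|\le2^j/r\}$ is, up to a null set, a disjoint union of at most two such intervals. Also $B_t\le C\sum_{j\ge0}8^{-j}1_{J_j}(G)$ by (B.1). Using (B.2) and (B.3), we obtain in all cases
$$EA_t\le C\sum_{j\ge0}8^{-j/2}P(|f(G)-t|\le2^j/r).$$
The $j$-th probability integrates over $t$ to at most $2^{j+1}/r$, so $\int_0^1EA_t\,dt\le C/r$. Finally, by (B.1),
$$E|W-f(G)|=\int_0^1E\big|1\{W>t\}-1\{f(G)>t\}\big|\,dt\le\frac Cr+\int_0^1EA_t\,dt.\qquad∎$$

LEMMA 2. *Let $k\ge1$, $f\in\mathcal M$ and $s=E\,Gf(G)$. If $|E\,h_a(G)\{W^b-f(G)^b\}|\le e^{-k}$ for $0\le a\le k$ and $b=1,2$, then*
$$E|W-f(G)|\le C\big(\sqrt{s/k}+1/k\big).$$

PROOF. Put $\lambda=\sqrt{k/2}$. The squared moduli of the Hermite coefficients of $g\mapsto e^{i\xi g}$ are the Poisson probabilities with mean $\xi^2$. By the Cauchy–Schwarz and Bessel inequalities, for $|\xi|\le\lambda$ and $b=1,2$,
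$$|Ee^{i\xi G}\{W^b-f(G)^b\}|\le\sqrt{k+1}\,e^{-k}+P\{\mathrm{Poisson}(k/2)>k\}^{1/2}\le Ce^{-ck}. \tag{B.4}$$

Let $\omega$ be independent of $(G,W)$, with density $\kappa(x)\propto\{\sin(\lambda x/6)/x\}^6$. Its characteristic function vanishes outside $[-\lambda,\lambda]$, and $P(|\omega|>u/\lambda)\le Cu^{-5}$. Let $S=G+\omega$ have density $p$. Fourier inversion and (B.4) give, for every $x$,
$$\big|E\,\kappa(x-G)\big[\{W-f(x)\}^2-\{f(G)-f(x)\}^2\big]\big|\le Ce^{-ck}.$$
With $V(x)=E[\{f(G)-f(x)\}^2\mid S=x]$, it follows that
$$E[\{W-f(x)\}^2\mid S=x]\le V(x)+Ce^{-ck}/p(x).$$
Moreover $\int\sqrt p\le\{\pi E(1+S^2)\}^{1/2}\le C$. The triangle inequality through $f(S)$ now gives
$$E|W-f(G)|\le2E\sqrt{V(S)}+Ce^{-ck}. \tag{B.5}$$

Put $u_j=2^j/\lambda$ and $O_j(x)=f(x+u_j)-f(x-u_j)$, so that $\int O_j\le2u_j$. Let $E_0=\{|\omega|\le u_0\}$ and $E_j=\{u_{j-1}<|\omega|\le u_j\}$ for $j\ge1$. Then
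$$\sqrt{V(x)}\le\sum_jO_j(x)P(E_j\mid S=x)^{1/2},\qquad p(x)P(E_j\mid S=x)=E\varphi(x-\omega)1_{E_j}\le C2^{-5j}.$$
Hence
$$E\sqrt{V(S)}\le C\sum_j2^{-5j/2}\int O_j\sqrt p\le C\sum_j2^{-5j/2}\{u_j\,EO_j(S)\}^{1/2}. \tag{B.6}$$

The function $F(x)=Ef(G+x)$ has derivative $F'(x)=\int\varphi(g-x)\,df(g)\ge0$, with $F'(0)=s$ and $|F'''|\le1$. Thus $F'(x)\le F'(x)+F'(-x)\le2s+x^2$. Since $E\omega^2\le Cu_j^2$,
$$EO_j(S)=E\{F(\omega+u_j)-F(\omega-u_j)\}\le Cu_j(s+u_j^2).$$
So (B.6) is at most $C(\sqrt s/\lambda+\lambda^{-2})$, and (B.5) completes the proof. ∎

LEMMA 3. *For all $k,r\ge1$ there is a $(k,r)$-matched pair with $\delta(G,W)\ge c/(r+\sqrt k)$.*

PROOF. We compare a staircase with a randomly shifted version of it, as in dithered quantization, and then correct the moments exactly.

Let $\psi$ be the distribution function with density proportional to $(\cosh1-\cos x)/(1+x^2)$. It extends to an entire function with $|\psi(x+iy)|\le Ce^{|y|}$, and $\psi'(x)\asymp(1+x^2)^{-1}$ on $\mathbb R$. Let $N=C_0(r+\sqrt k)$, with $C_0$ a large absolute constant. With $U$ uniform on $[0,1]$ and independent of $G$, define
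$$f(g)=\psi(\lfloor Ng\rfloor/N),\qquad W_0=\psi(G-U/N),\qquad e_{ab}=E(G/N)^a\{f(G)^b-W_0^b\}.$$

*Approximate matching.* For $a\le k$, $b\le r$ and $u\in[0,1]$, put $F_u(z)=N^{-a}(z+u/N)^a\varphi(z+u/N)\psi(z)^b$. By Poisson summation,
$$e_{ab}=\int_0^1\Big\{\frac1N\sum_{j\in\mathbb Z}F_u(j/N)-\int F_u\Big\}du=\int_0^1\sum_{l\ne0}\int F_u(x)e^{-2\pi ilNx}\,dx\,du.$$
Move the inner integral to the line $\mathrm{Im}\,z=-N\,\mathrm{sgn}(l)$. Its modulus is then at most
$$e^{-2\pi|l|N^2}\,e^{N^2/2}\,(Ce^N)^r\,E(1+|G|/N)^k.$$
The last factor is at most $2e^{k^2/(2N^2)}\le2e^k$. For $C_0$ large, it follows that $|e_{ab}|\le e^{-5N^2}$.

*Exact matching.* For an interval $J\subset[-1,1]$ and an integer $l\geq 1$, there are polynomials $\chi^l_{J,0},\dots,\chi^l_{J,l}$ with
$$\int_J\chi^l_{J,j}(x)x^i\,dx=1\{i=j\}\quad(0\le i,j\le l),\qquad \sup_J|\chi^l_{J,j}|\le(C/|J|)^{l+1}.$$
Indeed, if $P_t(x)=\sum_jc_{tj}x^j$ are the orthonormal Legendre polynomials of $J$, one can take $\chi^l_{J,j}=\sum_{t\le l}c_{tj}P_t$.

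The pair $(G,W_0)$ has density $p_0(g,w)=N\varphi(g)/\psi'(\psi^{-1}(w))$ for $w\in J_g=[\psi(g-1/N),\psi(g)]$. On the region $\{|g|\le N,\ w\in J_g\}$ we have $p_0\ge ce^{-N^2/2}$ and $|J_g|\ge cN^{-3}$. On this region define
$$\sigma(g,w)=\frac1N\sum_{a=0}^k\sum_{b=1}^re_{ab}\,\chi^k_{[-1,1],a}(g/N)\,\chi^r_{J_g,b}(w),$$
and let $\sigma=0$ elsewhere. On the region, for $C_0$ large,
$$|\sigma|\le(k+1)r\,e^{-5N^2}C^{k+1}(CN^3)^{r+1}\le p_0/2.$$
Also $\int\sigma(g,w)\,dw=0$ for every $g$, and $\iint(g/N)^aw^b\sigma=e_{ab}$. Hence $p_0+\sigma$ is the density of a pair $(G,W)$ that is $(k,r)$-matched by $f$.

For $|g|\le1$, the conditional density of $W_0$ given $G=g$ is at most $CN$. So every measurable function $\nu$ satisfies
$$E|W-\nu(G)|\ge\tfrac12E|W_0-\nu(G)|\ge c/N.\qquad∎$$

### C Upper Bounds in Theorems 1 and 3

Given $\mu$, let $v=E\,X\mu(X)$, $W=\mu(X)$ and $G=v^TX/\|v\|$. If $v=0$, use any fixed direction to define $G$. Then $E\,GW=\|v\|\in[0,1/2]$ and $\delta(G,W)\ge\Delta(\mu)$.

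If $\mu(x)=f(\alpha^Tx)$ belongs to $\mathcal C_d$, then either $v$ is a positive multiple of $\alpha$ or $f$ is constant. In both cases $W=f(G)$.

LEMMA 4. *Let $r$ be fixed, and let $k=k_d\ge1$ satisfy $k^3\sqrt d/m\to0$. Then, uniformly in $\mu$,*
$$\max_{a\le k,\,b\le r}|\hat\theta_{ab}-\theta_{ab}(G,W)|=O_P\Big(k^{5/2}(\sqrt d/m)^{1/2}+k\{C(1+d/m)\}^{k/2}m^{-1/2}\Big).$$

PROOF. We have $EH_a(u,X)H_a(u',X)=(u^Tu')^a$. Hence there is a symmetric tensor $T_{ab}$, of Frobenius norm at most one, such that $EH_a(u,X)W^b=T_{ab}\cdot u^{\otimes a}$ for all $u$. In particular, $\theta_{ab}(G,W)=T_{ab}\cdot v^{\otimes a}$. Given $\hat v$, the statistic $\hat\theta_{ab}$ has mean $T_{ab}\cdot\hat v^{\otimes a}$ and variance at most $\|\hat v\|^{2a}/m'$.

The centred vector $\zeta=\hat v-v$ is sub-Gaussian with variance proxy $C/m$ in every direction. Thus $\|\hat v\|^2\le C(1+d/m)$ with probability at least $1-e^{-d}$, which accounts for the second term.

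For the first term, note that $E(u^T\zeta)^{2l}\le(Cl/m)^l\|u\|^{2l}$ and $E\|\zeta\|^{2l}\le(Cld/m)^l$. Let $\zeta'$ be an independent copy of $\zeta$. For a tensor $S$ of order $l$ and norm at most one,
$$E(S\cdot\zeta^{\otimes l})^2\le\|E\zeta^{\otimes2l}\|=\{E(\zeta^T\zeta')^{2l}\}^{1/2}\le(Cl\sqrt d/m)^l.$$
Put $x=(Ck\sqrt d/m)^{1/2}$, so that $kx\to0$. Expanding $(v+\zeta)^{\otimes a}$ gives
$$E|T_{ab}\cdot(\hat v^{\otimes a}-v^{\otimes a})|\le(1+x)^a-1\le2kx$$
for large $d$. Summing over $a$ and $b$ completes the proof. ∎

PROOF OF THEOREM 1(i). If $k=0$ or $r=1$, the alternative is empty. Let $k\ge1$ and $r\ge2$, and take $\tau$ from (3.4). Then $\tau\to0$, and the error in Lemma 4 is $o_P(\tau)$. So the level of (3.3) tends to zero. For the power, it suffices to show that
$$\max_{a\le k,\,b\le r}|\theta_{ab}(G,W)-\theta_{ab}(G,f(G))|$$
is bounded away from zero over all $f\in\mathcal M$ and all pairs with $E\,GW\ge0$ and $\delta(G,W)\ge\varepsilon$.

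Suppose that it is not. The laws of pairs form a weakly compact set on which the $\theta_{ab}$ are continuous. On this set $\delta$ is upper semicontinuous, as an infimum of continuous functionals. Using also Helly's selection theorem, we find a pair with $E\,GW\ge0$ and $\delta(G,W)\ge\varepsilon$, and a function $f\in\mathcal M$, for which all the $\theta_{ab}$ agree.

From $\theta_{11}$ we get $E\,GW=E\,Gf(G)$. If this number is positive, the pair is $(k,r)$-matched by $f$, contradicting $\varepsilon>\rho_{k,r}$. If it is zero, then $f$ is constant, and $\theta_{01}$ and $\theta_{02}$ show that $W$ is constant. This contradicts $\delta(G,W)\ge\varepsilon$. ∎

PROOF OF THE UPPER BOUND IN THEOREM 3. Use (3.3) with two replicates, $\tau=d^{-1/10}$ and $k=\lfloor c_0L\rfloor$. By (3.2), the absolute constant $c_0$ can be chosen so that, for large $d$,
$$\{C(1+d/m)\}^{k/2}\le d^{1/8},\qquad 12\tau\le e^{-4k}.$$
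If $L\le\max(4,1/c_0)$, a large constant in the theorem makes the alternative empty, and we always accept instead. Otherwise $k\ge1$ and $m\ge d^{3/4}$, so the error in Lemma 4 is $o_P(\tau)$ and the level tends to zero.

Suppose that the test accepts and the estimation error is at most $\tau$. Then some $f\in\mathcal M$ satisfies $|\theta_{ab}(G,W)-\theta_{ab}(G,f(G))|\le3\tau$ for $a\le k$ and $b\le2$. It suffices to deduce that $\Delta(\mu)\le C/\sqrt k$. Put $s=E\,Gf(G)$ and $s'=E\,GW$. Both lie in $[0,1/2]$, and the bound for $\theta_{11}$ gives $|s^a-s'^a|\le|s-s'|\le\sqrt{3\tau}$ for all $a$.

If $s\le1/k$, then $\mathrm{Var}f(G)\le\int\Phi(1-\Phi)\,df\le C\int\varphi\,df=Cs$. Hence $\Delta(\mu)^2\le\mathrm{Var}\,W\le Cs+9\tau\le C/k$.

If $s>1/k$, let $k'=\lfloor k/\log(e/s)\rfloor\ge1$. For $a\le k'$ and $b\le2$,
$$|E\,h_a(G)\{W^b-f(G)^b\}|\le s^{-a}(3\tau+\sqrt{3\tau})\le2e^k\sqrt{3\tau}\le e^{-k'}.$$
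Lemma 2, applied with $k'$, gives
$$\Delta(\mu)\le C\Big\{\sqrt{s\log(e/s)/k}+\log(ek)/k\Big\}\le C/\sqrt k.\qquad∎$$

### D Lower Bounds in Theorems 1 and 3

Moment matching along a hidden direction is used for computational lower bounds by Diakonikolas et al. (2017). Here we need a bound in total variation between two mixtures that may both be far from pure noise. We obtain it by interpolating between them and removing two observations, in the manner of the cavity method for spin glasses.

Given a pair $(G,W)$ and $f\in\mathcal M$, define for $y\in\{0,1\}^r$, with $|y|=\sum_jy_j$,
$$p^0_y(g)=f(g)^{|y|}\{1-f(g)\}^{r-|y|},\qquad p^1_y(g)=E\{W^{|y|}(1-W)^{r-|y|}\mid G=g\}.$$
Let $p^t_y=(1-t)p^0_y+tp^1_y$ and $\dot p_y=p^1_y-p^0_y$. If the pair is $(k,r)$-matched by $f$, then $\dot p_y$ is orthogonal in $L_2(\varphi)$ to all polynomials of degree at most $k$.

For a prior $\pi$ on $\mathcal S^{d-1}$, let $P_t$ be the law of the data when the design $\mathbf X$ is Gaussian and the responses have conditional probabilities
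$$P_t(\mathbf y\mid\mathbf X)=\int\prod_{i=1}^mp^t_{y_i}(\alpha^TX_i)\,d\pi(\alpha).$$

LEMMA 5. *If $\delta(G,W)>\varepsilon$, then $R(\varepsilon)\ge1-\mathrm{TV}(P_0,P_1)$.*

PROOF. The law $P_0$ is a mixture over the null hypothesis. Represent the pair as $W=F(G,U)$, with $U$ uniform and independent of $G$. Partition $\mathbb R^d$ into $N$ cells of equal Gaussian measure. Draw $\alpha\sim\pi$ and independent uniforms $U_1,\dots,U_N$, and set $\mu(x)=F(\alpha^Tx,U_l)$ on the $l$-th cell. The resulting mixture agrees with $P_1$ on the event that the $X_i$ fall in distinct cells. This event has probability at least $1-m^2/N$.

Fix $\alpha$ and $\nu\in\mathcal C_d$. The $L_1$ distance between $\mu$ and $\nu$ is a sum of $N$ independent terms in $[0,1/N]$, so its variance is at most $1/N$. By Jensen's inequality, its mean is at least
$$E\big|F(\alpha^TX,U)-E\{\nu(X)\mid\alpha^TX\}\big|\ge\delta(G,W),$$
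because the inner conditional expectation is a monotone function of $\alpha^TX$. For fixed $d$, the class $\mathcal C_d$ is totally bounded in $L_1$. Hence $P\{\Delta(\mu)\ge\varepsilon\}\to1$ as $N\to\infty$, and the lemma follows. ∎

Below, $\langle\cdot\rangle$ denotes an average over independent draws $\alpha,\alpha_1,\alpha_2,\dots$ from the posterior, given the data at no more than $m$ design points. Let $e^{-\Lambda}$ be the marginal probability of those responses given the design. The posterior density with respect to $\pi$ is at most $e^\Lambda$. Summing over the possible responses gives
$$Ee^\Lambda\le2^{rm}. \tag{D.1}$$

LEMMA 6. *Let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $\eta=(m+\sqrt d)/d$. Then $E\langle|\alpha_1^T\alpha_2|^l\rangle\le C_{l,r}\,\eta^l$ for every $l\ge1$.*

PROOF. We may assume that $l$ is an even integer. Let $w$ be the posterior density on the cube, let $\hat w(S)$ be its Fourier–Walsh coefficients, and let $w_j$ be its part of degree $j$. Bonami's inequality states that $\|w_j\|_u\le(u-1)^{j/2}\|w_j\|_2$ for $u\ge2$ (O'Donnell, 2014, Theorem 9.21). With $u=2+\Lambda$, Hölder's inequality gives
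$$\|w_j\|_2^2\le\|w\|_{u/(u-1)}\|w_j\|_u\le e^{\Lambda/u}(1+\Lambda)^{j/2}\|w_j\|_2.$$
Thus $\|w_j\|_2^2\le e^2(1+\Lambda)^j$.

Now $d^l\langle(\alpha_1^T\alpha_2)^l\rangle=\sum_Sc_S\hat w(S)^2$, where $c_S$ counts the sequences in $\{1,\dots,d\}^l$ in which exactly the elements of $S$ occur an odd number of times. We have $c_S\le Cd^{(l-|S|)/2}$ for $|S|\le l$, and $c_S=0$ otherwise. Since $E(1+\Lambda)^j\le Cm^j$ by (D.1), the result follows. ∎

*Remark.* For any unit-norm estimator, $\langle(\hat\alpha^T\alpha)^2\rangle\le\|\langle\alpha\alpha^T\rangle\|_F=\langle(\alpha_1^T\alpha_2)^2\rangle^{1/2}$. Hence $E(\hat\alpha^T\alpha)^2\le C\eta$ under this prior, which proves the claim after Corollary 1.

The next lemma is a form of the classical Gaussian diagram bound; see Taqqu (1977).

LEMMA 7. *Let $G_1,\dots,G_N$ be jointly Gaussian standard normal variables whose pairwise correlations are at most $q$ in modulus. Let $|\phi_l|\le1$, and let $\phi_l$ be orthogonal in $L_2(\varphi)$ to the polynomials of degree less than $\kappa_l$. Then*
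$$\Big|E\prod_l\phi_l(G_l)\Big|\le Cq^\kappa,\qquad\kappa=\max\Big(\max_l\kappa_l,\ \tfrac12\sum_l\kappa_l\Big),$$
*where $C$ depends only on $N$ and $\kappa$.*

PROOF. We may assume that $q\le1/(2N)$. In this range the expectation is a smooth function of the correlations $q_{lj}$, and its derivatives are bounded independently of the $\phi_l$. On the Gaussian density, $\partial/\partial q_{lj}$ acts as $\partial^2/\partial x_l\partial x_j$.

The derivative of multi-index $(n_{lj})$ at zero is therefore $\prod_l\int\phi_l\varphi^{(n_l)}$, where $n_l=\sum_{j\ne l}n_{lj}$. It vanishes unless $n_l\ge\kappa_l$ for all $l$. Its order is $\frac12\sum_ln_l$, which is at least $\max_ln_l$. So all derivatives of order less than $\kappa$ vanish at zero, and Taylor's theorem applies. ∎

PROOF OF THEOREM 1(ii). Fix a pair with $\delta(G,W)>\varepsilon$ that is $(k,r)$-matched by some $f$, and use the prior of Lemma 6. Constants may depend on the pair, $k$ and $r$. We may assume that $m\ge2$.

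For $0<t<1$, put $\bar t=\min(t,1-t)$ and write $p_y=p^t_y$. Then $|\dot p_y|\le p_y/\bar t$. The mean $\bar p_y=Ep_y(G)$ does not depend on $t$, and we discard the $y$ for which it is zero. By the Cauchy–Schwarz inequality, with $0/0=0$,
$$\mathrm{TV}(P_0,P_1)\le\int_0^1\sqrt{I_t}\,dt,\qquad I_t=E\sum_{\mathbf y}\frac{\{\partial_tP_t(\mathbf y\mid\mathbf X)\}^2}{P_t(\mathbf y\mid\mathbf X)}. \tag{D.2}$$

Let $\langle\cdot\rangle$ refer to the posterior under $P_t$ given the data at points $3,\dots,m$. It is independent of $X_1$ and $X_2$. For each $y,y'$, put
$$Z=\langle p_y(\alpha^TX_1)p_{y'}(\alpha^TX_2)\rangle,$$
$$B_1=\langle\dot p_y(\alpha^TX_1)p_{y'}(\alpha^TX_2)\rangle,\qquad B_2=\langle p_y(\alpha^TX_1)\dot p_{y'}(\alpha^TX_2)\rangle.$$
The derivative in (D.2) is a sum of $m$ terms. Expanding its square and using exchangeability gives
$$I_t=\sum_{y,y'}\big\{m\,E(B_1^2/Z)+m(m-1)\,E(B_1B_2/Z)\big\}. \tag{D.3}$$

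Let $z=\bar p_y\bar p_{y'}$ and $N=4k+4$. Write $1/Z=Q(Z)+(1-Z/z)^N/Z$, where $Q$ is a polynomial of degree $N-1$ that depends only on $z$ and $N$. Since $|B_1|\le Z/\bar t$ and $|B_j|\le1$,
$$|E(B_1B_j/Z)|\le C\sum_{l=0}^{N-1}|E\,B_1B_jZ^l|+C\bar t^{-1}E(Z-z)^N,\qquad j=1,2. \tag{D.4}$$
We write each product of posterior averages as a single average over independent draws $\alpha_1,\dots,\alpha_{N+1}$, and put $q=\max_{i\ne i'}|\alpha_i^T\alpha_{i'}|$.

In $E\,B_1B_jZ^l$, the expectation given these draws is a product of one factor for $X_1$ and one for $X_2$. Each factor is at most one in modulus. By Lemma 7, a factor that contains $\dot p$ is $O(q^{k+1})$. One factor does so if $j=1$, and both do if $j=2$. By Lemma 6,
$$|E\,B_1B_jZ^l|\le C\eta^{j(k+1)}.$$

For the last term of (D.4), use
$$p_yp_{y'}-z=(p_y-\bar p_y)p_{y'}+\bar p_y(p_{y'}-\bar p_{y'})$$
for each of the $N$ draws, and expand. Every resulting term factorizes over $X_1$ and $X_2$ and contains $N$ centred functions in total. By Lemma 7 its expectation given the draws is $O(q^{N/2})$. Hence $E(Z-z)^N\le C\eta^{2k+2}$.

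Substituting in (D.3), we obtain
$$I_t\le C\bar t^{-1}\{m\eta^{k+1}+(m\eta^{k+1})^2\}.$$
Finally, $m\eta^{k+1}\le C(m^{k+2}d^{-(k+1)}+md^{-(k+1)/2})\to0$, and $\bar t^{-1/2}$ is integrable. Thus $\mathrm{TV}(P_0,P_1)\to0$, and Lemma 5 applies. ∎

PROOF OF THE LOWER BOUND IN THEOREM 3. Now let $\pi$ be uniform on the sphere. For a unit vector $u$, the variable $1-(u^T\alpha)^2$ has the $\mathrm{Beta}((d-1)/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}((d-1)/2,1)$. Hence
$$\pi(|u^T\alpha|>q)\le(1-q^2)^{(d-1)/2}.$$
Choose $q$ so that the right side equals $(2^re)^{-m}$. By (D.1), $E\langle1\{|\alpha_1^T\alpha_2|>q\}\rangle\le e^{-m}$.

Since $m\le Md$, we have $q^2\le\min(1-c,Cm/d)$, and so $\log(1/q)\ge c\log(2+d/m)$. There is therefore an integer $1\le k\le CL$ with $q^k\le m^{-3}$. Take the pair of Lemma 3 for this $k$. It satisfies $\delta(G,W)\ge cL^{-1/2}$.

Pass from $P_0$ to $P_1$ by replacing $p^0$ with $p^1$ at one design point at a time. Each step costs at most $\sum_yE|\langle\dot p_y(\alpha^TX)\rangle|$ in total variation. Here the posterior is based on the other points, and (D.1) still holds for it. By the Hermite expansion of $\dot p_y$,
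$$E\langle\dot p_y(\alpha^TX)\rangle^2\le E\langle|\alpha_1^T\alpha_2|^{k+1}\rangle\le m^{-3}+e^{-m}.$$
Hence $\mathrm{TV}(P_0,P_1)\le2^rm(m^{-3}+e^{-m})^{1/2}\to0$, and Lemma 5 applies. ∎

### E Proofs of the Corollaries

For Corollary 1, apply Theorem 1(i) with $k=k^*$ and Theorem 1(ii) with $k=k^*-1$. Theorem 2 gives $k^*=1$ if $r\ge C/\varepsilon$, and $k^*\asymp\varepsilon^{-2}$ if $2\le r\le c/\varepsilon$.

For sufficiency in Corollary 2, choose $r_0$ and $k_0$ with $\rho_{1,r_0}<\varepsilon$ and $\rho_{k_0,2}<\varepsilon$. For each large $d$, either $r\ge r_0$ or $L\ge k_0+2$. In the second case $m\ge d^{(k_0+1)/(k_0+2)}$. Theorem 1(i) applies along both subsequences.

For necessity, suppose that one of the three conditions fails along a subsequence.

If $r=1$, the fair coin and $f=1/2$ give $P_0=P_1$ in Lemma 5. If $r+L$ is bounded, then $m=O(d^{1-c})$, and Theorems 1(ii) and 2 give $R(\varepsilon)\to1$ for small $\varepsilon$.

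If $m=O(\sqrt d)$, take the fair coin, $f=1_{(0,\infty)}$ and the prior on the cube. For independent prior draws $\alpha_1,\alpha_2$ and every $r$,
$$\int\Big(\frac{dP_0}{dP_1}\Big)^2dP_1=E\Big\{1+\frac2\pi\arcsin(\alpha_1^T\alpha_2)\Big\}^m\le Ee^{m|\alpha_1^T\alpha_2|}\le2e^{m^2/(2d)}.$$
This is bounded, so $\mathrm{TV}(P_0,P_1)$ stays away from one. By Lemma 5, $R(\varepsilon)$ does not tend to zero for $\varepsilon<1/2$. ∎

### F Proof of Theorem 4

We analyse a population version of the Isotron algorithm of Kalai and Sastry (2009), with polynomial links. Its iterates cannot be estimated, but their errors can. To do so we extend the path statistics of Kong and Valiant (2018) to trees. We may assume that $\varepsilon\le1$.

*Step 1: tree functionals.* Consider a tree on $\{1,\dots,l\}$ with labels $b_i\in\{0,1,2\}$, and the kernel
$$\Psi=\prod_{\{i,j\}\text{ edge}}X_i^TX_j\ \prod_iy_i,\qquad y_i=Y_{i1}\cdots Y_{ib_i}.$$
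We call $E\Psi$ a tree functional. For a non-empty set $S$ of vertices, let $\Psi_S$ be the conditional expectation of $\Psi$ given the observations in $S$. We claim that $E\Psi_S^2\le Cd^{|S|-1}$, where $C$ depends only on $l$ and $K$.

Root the tree at a vertex of $S$. For every other vertex $i$, define recursively
$$V_i=X_iy_i\prod_{j\text{ child of }i}X_i^TV_j\qquad\text{if }i\in S.$$
If $i\notin S$, let $V_i$ be the integral of this expression over $(X_i,y_i)$. Hölder's inequality and the sub-Gaussian assumption give $\|V_i\|\le C\prod_j\|V_j\|$ for $i\notin S$. For $i\in S$, they give $E\|V_i\|^2\le Cd\prod_jE\|V_j\|^2$. Distinct subtrees are independent, and at the root $i$ we have $\Psi_S=y_i\prod_jX_i^TV_j$, which costs no factor $d$. The claim follows.

By Hoeffding's variance formula, the U-statistic with kernel $\Psi$ has variance at most $C\sum_{j=1}^ld^{j-1}/m^j$. It is therefore uniformly consistent if $m\gg d^{1-1/l}$.

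*Step 2: the test.* Put
$$\beta=\frac{(\varepsilon/8)^4}{8K},\qquad N=\lfloor8K^2/\beta^2\rfloor+1,\qquad\eta=\min(1/N,\ \beta/K,\ \varepsilon/8).$$
If $\beta/4\le\|w\|\le8KN$, the assumptions and the Cauchy–Schwarz inequality give
$$E\,u(w^TX)^2\le C\Big\{\int u(x)^4e^{-cx^2}dx\Big\}^{1/2}$$
for all measurable $u$, with constants depending only on $\varepsilon$ and $K$. In $L_4(e^{-cx^2}dx)$ the class $\mathcal M$ is compact and the polynomials are dense. So there is a finite set $\mathcal P$ of polynomials within Hausdorff distance $\eta$ of $\mathcal M$, in $L_2$ of the law of $w^TX$, for all such $w$ and all laws in $\mathcal Q_K$. We include in $\mathcal P$ an $\eta$-net of the constants in $[0,1]$.

For each sequence $p_0,\dots,p_{N-1}\in\mathcal P$ in which $p_0$ is a constant in $[0,1]$, define
$$w_0=0,\qquad w_{t+1}=w_t+E\,X\{\mu(X)-p_t(w_t^TX)\},\qquad\ell_t=E\{\mu(X)-p_t(w_t^TX)\}^2.$$
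By induction, $w_t$ is a linear combination of vectors $E(X_1\Psi)$. Hence $\|w_t\|^2$ and $\ell_t$ are linear combinations of tree functionals, and neither the trees nor the coefficients depend on $d$, $\mu$ or the design law. By Step 1, these finitely many quantities have uniformly consistent estimators when $m\ge d^\gamma$, for some $\gamma<1$.

The test accepts if, for some sequence and some $t<N$, both of the following hold:

- the estimate of $\ell_t$ is at most $(\varepsilon/3)^2$;
- either $t=0$, or the estimate of $\|w_t\|^2$ lies in $[\beta^2/4,\,16K^2N^2]$.

When the estimation errors are small enough, acceptance implies that $\ell_t\le(\varepsilon/2)^2$, and that $t=0$ or $\beta/4\le\|w_t\|\le8KN$. Then $\Delta(\mu)\le\varepsilon/2+\eta<\varepsilon$. So the power tends to one uniformly.

*Step 3: the level.* Let $\mu(x)=f(\alpha^Tx)$ belong to $\mathcal C_d$. For a vector $w$, let $\hat\mu=u(w^TX)$ be the $L_2$ projection of $\mu(X)$ on the cone of increasing functions of $w^TX$. We may take $u\in\mathcal M$. Put $e=\mu(X)-\hat\mu$.

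Since $w^TX$ belongs to the cone, $E(e\,w^TX)\le0$. Small Lipschitz functions of $\hat\mu$ can be added to $\hat\mu$ without leaving the cone, so $E(e\mid\hat\mu)=0$. Let $T$ and $T'$ be conditionally independent copies of $\alpha^TX$ given $\hat\mu$. Then
$$E(e\,\alpha^TX)=\tfrac12E\,|f(T)-f(T')|\,|T-T'|,\qquad E|f(T)-f(T')|\ge E\{f(T)-f(T')\}^2=2Ee^2.$$
The event $|T-T'|\le x$ contributes at most $E\{f(T+x)-f(T-x)\}\le2Kx$ to $E|f(T)-f(T')|$. Taking $x=Ee^2/(2K)$ gives
$$E(e\,\alpha^TX)\ge(Ee^2)^2/(4K). \tag{F.1}$$

Now choose each $p_t\in\mathcal P$ within $\eta$ of the projection for $w=w_t$, and write $e_t$ for the residual of that projection. We use the bound $\|E(X\xi)\|\le K(E\xi^2)^{1/2}$, valid for any random variable $\xi$. As long as $t<N$ and $Ee_j^2>(\varepsilon/8)^2$ for all $j\le t$, induction and (F.1) give
$$\|w_{t+1}-w_t\|\le2K,\qquad\alpha^T(w_{t+1}-w_t)\ge2\beta-K\eta\ge\beta,$$
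$$\|w_{t+1}\|^2\le\|w_t\|^2+2K\eta\|w_t\|+4K^2\le\|w_t\|^2+8K^2.$$
In particular $\beta\le\|w_{t+1}\|\le2KN$, so the next polynomial can be chosen.

This cannot continue for $N$ steps, since that would give $\beta^2N^2\le8K^2N$. Hence for some $t<N$ we have $\ell_t\le(\varepsilon/4)^2$, with $t=0$ or $\beta\le\|w_t\|\le2KN$. The test therefore accepts with probability tending to one, uniformly. ∎
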